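# Nonlinear canonical correlation analysis by Kendall's tau for normal scale mixture copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) for elliptical copulas maximizes Kendall's tau between linear combinations of two sets of latent variables. We ask whether arbitrary functions of the two sets can do better. For normal scale mixture copulas we give explicit upper and lower bounds on the unrestricted maximum, which coincide for Gaussian copulas and for uncorrelated sets. For $t$ copulas with $\nu$ degrees of freedom we find a sharp transition as $\nu\to\infty$. Let $\lambda_1\ge\lambda_2$ be the leading canonical correlations, and let $r$ be the first canonical correlation between the squared canonical variates. The maximum is $(2/\pi)\arcsin\max(\lambda_1,r)+o(1)$, uniformly over all dimensions and positive-definite scatter matrices. If $\lambda_1$ exceeds both $r$ and $\lambda_2$ by $\varepsilon$, and $\nu$ exceeds a non-explicit bound depending only on $\varepsilon$, the first canonical variates are exact maximizers, unique up to monotone transformation. For two sets of $p$ variables with finitely many fixed non-zero canonical correlations and $\lambda_1>\lambda_2$, the transition occurs at $p/\nu=\lambda_1/(1-\lambda_1)$.

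**Keywords:** Canonical correlation analysis; Kendall's tau; maximal correlation; noise stability; $t$ copula

**2020 MSC:** Primary 62H20, Secondary 60E15

## 1. Introduction

Canonical correlation analysis (CCA) [12] summarizes the dependence between two random vectors by their most highly correlated linear combinations. For normal vectors the restriction to linear combinations costs nothing, because no pair of nonlinear functions has a larger Pearson correlation [9, 14].

Langworthy, Stephens, Gilmore and Fine [15] defined CCA for elliptical copulas. They transform the margins to elliptical symmetry and then maximize Kendall's tau between linear combinations. Kendall's tau, however, can compare any two rankings of the subjects. It is therefore natural to ask whether the first canonical variates give the most concordant rankings that can be built from the two sets of variables.

Most work on nonlinear maxima concerns Pearson correlation. Guo and Zhang [10] extended the normal theory to extreme eigenvalues of nonlinear correlation matrices. Dembo et al. [5] studied how maximal correlation relates to linear regression and spherical symmetry. Holzmann and Klar [11] proposed a coefficient comparing the correlation of two normal scores with that of their squares. Among rank methods, Alfons et al. [1] maximize over linear projections, and Stocksieker and Pommeret [19] estimate a nonlinear Spearman maximum. For a Gaussian copula, a positive answer to our question follows directly from Borell's noise stability inequality [2]. We know of no earlier answer for other normal scale mixture copulas.

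The difficulty is that each set of variables carries information about the common scale, and a ranking can combine this information with the linear signal. We first bound the possible gain for every normal scale mixture. An arbitrarily small fraction of scale contamination can make the gain positive, so closeness to a Gaussian copula does not ensure optimality.

Our main results concern $t$ copulas with large degrees of freedom. Asymptotically, the only competitors of the first canonical variates are weighted sums of squared canonical variates. When the first canonical correlation exceeds both their correlation and the second canonical correlation by a fixed margin, the gain is exactly zero. Neither result restricts the dimensions.

Section 2 defines the problem and states the results. Section 3 gives exact calculations, including one for a simulation design of [15]. Section 4 discusses the scope of the results. Proofs are in the Appendix.

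## 2. Maximal rank correlation

We consider $p+q$ variables which, after strictly increasing marginal transformations, form a centered normal scale mixture with positive-definite scatter matrix. Our question is unaffected by these transformations, and by invertible linear maps within each set. We may therefore work in canonical coordinates.

**Definition 2.1 (Canonical form).** Let $(X,Y)=W(Z,\tilde Z)$. Here $Z\sim N(0,I_p)$ and $\tilde Z\sim N(0,I_q)$ are jointly normal, and $W>0$ is independent of them. Their cross-covariance $\Lambda$ is diagonal with entries $1>\lambda_1\ge\lambda_2\ge\dots\ge0$. We set $\lambda_i=0$ for $i>\min(p,q)$.

The first canonical variates of [15] are $X_1$ and $Y_1$. Their Kendall's tau is $\tau_L=(2/\pi)\arcsin\lambda_1$. A prime denotes an independent copy, and we write $w=(W,W')$.

**Definition 2.2 (Maximal Kendall's tau).** For real measurable functions $f$ and $g$, called scores, let

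$$\tau(f,g)=E\left[\operatorname{sign}\{f(X)-f(X')\}\operatorname{sign}\{g(Y)-g(Y')\}\right],\qquad \tau^*=\sup_{f,g}\tau(f,g).$$

We will use several Gaussian results. For standard normal variables $\xi,\tilde\xi$ with correlation $\rho\in[0,1]$, define

$$B_\rho(s,t)=E\{\operatorname{sign}(\xi+z_s)\operatorname{sign}(\tilde\xi+z_t)\},\qquad z_s=\Phi^{-1}\{(1+s)/2\}.$$

This function is jointly continuous, nondecreasing in $\rho$, and 1-Lipschitz in each of $s,t\in[-1,1]$. Also $B_0(s,t)=st$, $B_1(s,t)=1-|s-t|$ and $B_\rho(0,0)=(2/\pi)\arcsin\rho$.

**Proposition 2.1 (Known Gaussian inequalities).** *Let $\xi,\tilde\xi$ be jointly normal standard vectors whose cross-covariance has operator norm at most $\rho<1$. Let $F=F(\xi)$ and $G=G(\tilde\xi)$ take values in $[-1,1]$.*

*(a) $E(FG)\le B_\rho(EF,EG)$ [2].*

*(b) If $\rho>0$, $EF=EG=0$ and equality holds in (a), then $F$ and $G$ are almost surely the signs of two linear forms with correlation $\rho$ [16, Theorems 1.2 and 1.3].*

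*(c) $E|FG|\le\|F\|_{1+\rho}\|G\|_{1+\rho}$ [17].*

The cited results assume cross-covariance $\rho I$. To reduce to that case, write $\tilde\xi$ as a linear function of a $\rho$-correlated copy of $\xi$ plus independent normal noise, and average $G$ over the noise. In (b) this gives the form of $F$, and exchanging roles gives the form of $G$.

To measure the dependence due to scale, let $\mathcal I_p$ be the $\mathrm{Beta}(p/2,p/2)$ distribution function, and put

$$k_p(w)=2\,\mathcal I_p\left(\frac{W^2}{W^2+W'^2}\right)-1,\qquad \tau_R=E\{k_p(w)k_q(w)\}.$$

Thus $\tau_R$ is Kendall's tau between the Euclidean norms $|X|$ and $|Y|$ when $\Lambda=0$. It vanishes only when $W$ is constant.

**Theorem 2.1 (Bounds for normal scale mixtures).** *Under Definition 2.1,*

$$\max(\tau_L,\tau_R)\le\tau^*\le\tau_L+\tau_R-\tau_L\tau_R. \tag{1}$$

*Moreover $\tau(|X|,|Y|)\ge\tau_R$, and $\tau(f,g)\le\tau_L$ whenever $f$ or $g$ is odd. For any $p,q,\Lambda$ and $t\in[0,1)$, there is a sequence of mixing laws with $\tau_R\to t$ and $\tau^*\to\tau_L+t-\tau_Lt$.*

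For the rest of this section we consider the $t$ copula, for which $W^{-2}$ is a multiple of a $\chi^2_\nu$ variable. Assume $\nu>4$ and put $m=\nu-2$. Then

$$\operatorname{Cov}(X_i^2,Y_j^2)=2E(W^4)\{\lambda_i^2\,1(i=j)+1/m\},$$

and the same formula holds within each set with $\lambda_i$ replaced by one. The first canonical correlation between $(X_i^2)_{i\le p}$ and $(Y_j^2)_{j\le q}$ is therefore

$$r=\max_{c,d\ne0}\frac{\sum_i\lambda_i^2c_id_i+(\mathbf 1^\top c)(\mathbf 1^\top d)/m}{\{|c|^2+(\mathbf 1^\top c)^2/m\}^{1/2}\{|d|^2+(\mathbf 1^\top d)^2/m\}^{1/2}}. \tag{2}$$

Taking the first coordinate vectors, and then the constant vectors, gives

$$r\ge\lambda_1^2,\qquad r^2\ge\frac{pq}{(p+m)(q+m)}. \tag{3}$$

**Proposition 2.2 (A Borell inequality for $t$ vectors).** *There are numbers $\epsilon_\nu\to0$, not depending on $p$, $q$ or $\Lambda$, such that all measurable $F=F(X,X')$ and $G=G(Y,Y')$ with values in $[-1,1]$ satisfy*

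$$E(FG)\le B_{\max(\lambda_1,r)}(EF,EG)+\epsilon_\nu .$$

**Theorem 2.2 (Asymptotic value for $t$ copulas).** *As $\nu\to\infty$,*

$$\sup_{p,q,\Lambda}\left|\tau^*-\frac2\pi\arcsin\max(\lambda_1,r)\right|\to0 .$$

Theorem 2.2 leaves open whether a small nonlinear correction always improves on the canonical variates. The next theorem rules this out below the transition, provided the first canonical correlation is separated from the second.

**Theorem 2.3 (Exact optimality for $t$ copulas).** *For each $\varepsilon>0$ there are $\nu_0$ and $c_0>0$, depending only on $\varepsilon$, with the following property. If $\nu\ge\nu_0$ and $\max(\lambda_2,r)\le\lambda_1-\varepsilon$, then all scores satisfy*

$$\tau(f,g)\le\tau_L-c_0\left[\{1-|\tau(f,X_1)|\}^2+\{1-|\tau(g,Y_1)|\}^2\right]. \tag{4}$$

*Here $\tau(f,X_1)$ is Kendall's tau between $f(X)$ and $X_1$, and similarly for $g$. In particular $\tau^*=\tau_L$, and every maximizing pair orders almost all pairs of observations as $(X_1,Y_1)$ or $(-X_1,-Y_1)$ does.*

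**Corollary 2.3.1 (Location of the transition).** *Fix $1>\lambda_1>\lambda_2\ge\dots\ge\lambda_k\ge0$, with all further canonical correlations zero. Let $\nu\to\infty$ with $p,q\ge k$ and*

$$\left\{\frac{pq}{(p+\nu)(q+\nu)}\right\}^{1/2}\to\kappa .$$

*If $\kappa<\lambda_1$, then $\tau^*=\tau_L$ for all sufficiently large $\nu$. If $\kappa>\lambda_1$, then $\tau^*$ and $\tau(|X|,|Y|)$ both converge to $(2/\pi)\arcsin\kappa>\tau_L$.*

## 3. Examples

### 3.1. Multivariate Cauchy data

The simulations in [15] use $p=q=8$ and $\lambda_1=0.9$, so that $\tau_L\approx0.713$. In their normal and lognormal settings $\tau_R=0$, and no scores exceed this value.

In their Cauchy setting, $t=(W^2-W'^2)/(W^2+W'^2)$ is distributed as $\cos\theta$ with $\theta$ uniform, and

$$k_8=\frac{35t-35t^3+21t^5-5t^7}{16}=\frac{1225\cos\theta-245\cos3\theta+49\cos5\theta-5\cos7\theta}{1024}.$$

Hence

$$\tau_R=\frac{1225^2+245^2+49^2+5^2}{2\cdot1024^2}\approx0.745.$$

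The two norms are therefore more concordant than the first canonical variates.

When $\Lambda=0$ the bounds in (1) coincide. For the spherical Cauchy distribution with $p=q=8$, every linear pair has tau zero, while $\tau^*=\tau_R\approx0.745$. For the spherical $t$ distribution with $p=q=2$ we have $k_2=t$, so $\tau^*=1/(\nu+1)$ for every $\nu>0$.

### 3.2. Contamination and other generators

Let $W=M$ with probability $\epsilon\in(0,1)$, and $W=1$ otherwise. The proof of Theorem 2.1 gives $\tau^*\to\tau_L+2\epsilon(1-\epsilon)(1-\tau_L)$ as $M\to\infty$. Exact optimality therefore fails arbitrarily close to the normal distribution in total variation, even when $p=q=1$.

The scale mixture assumption is needed for the statement about odd scores. The pair $(\cos\theta,\cos(\theta-2\pi/5))$, with $\theta$ uniform, is elliptical with $\tau_L=1/5$. Applying the odd Chebyshev polynomial of degree five to both coordinates gives identical scores.

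## 4. Discussion

Under the conditions of Theorem 2.3, the first canonical variates of [15] give the most concordant rankings available from the two sets. This characterizes them without reference to linearity or to a choice of marginal transformations. Beyond the transition, quadratic scores do better even though the elliptical copula model is correct. A larger tau found by a nonlinear method is therefore not by itself evidence against that model.

The results concern population quantities and the first pair of scores. The constant $\nu_0$ comes from a compactness argument, so we do not decide optimality in the $t_5$ and $t_{10}$ designs of [15]. Exact optimality also remains open when $\lambda_1-r$ or $\lambda_1-\lambda_2$ tends to zero, although Theorem 2.2 gives the asymptotic value in those cases.

## Appendix - Proof of theorems

Unless stated otherwise, $F=\operatorname{sign}\{f(X)-f(X')\}$ and $G=\operatorname{sign}\{g(Y)-g(Y')\}$. We write $\phi$ and $\phi_\rho$ for the standard univariate and bivariate normal densities, and put $Q_i=(Z_i^2-1)/\sqrt2$. The constant factor in $W$ is immaterial and is chosen for convenience in each proof.

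### Proof of Theorem 2.1

Plackett's identity [18] states that the derivative in $\rho$ of the bivariate normal distribution function is $\phi_\rho$. It gives

$$B_{\lambda_1}(s,t)-st=\frac2\pi\int_0^{\arcsin\lambda_1}\exp\left(-\frac{z_s^2+z_t^2-2z_sz_t\sin\theta}{2\cos^2\theta}\right)d\theta .$$

The integrand is at most $(j_sj_t)^{1/2}$, where $j_s(\theta)=\exp\{-z_s^2/(1+\sin\theta)\}$. The function $j_s$ is nondecreasing, and the same identity at correlation one gives $(2/\pi)\int_0^{\pi/2}j_s=1-s^2$. By Cauchy–Schwarz,

$$B_{\lambda_1}(s,t)\le st+\tau_L\{(1-s^2)(1-t^2)\}^{1/2}\le\tau_L+(1-\tau_L)|st| .$$

Applying Proposition 2.1(a) conditionally on $w$ yields

$$\tau(f,g)\le\tau_L+(1-\tau_L)\,E\,|E(F\mid w)E(G\mid w)| .$$

If $f$ is odd then $E(F\mid w)=0$, and likewise for $g$. This proves the statement about odd scores.

Suppose $W>W'$. The conditional density of $(X,X')$ is larger at $(x,x')$ than at $(x',x)$ exactly when $|x|>|x'|$. Since $F$ is antisymmetric, $|E(F\mid w)|$ is largest for $f(x)=|x|$, in which case $E(F\mid w)=k_p(w)$. The case $W<W'$ is symmetric, and the conditional mean vanishes if $W=W'$. As $k_pk_q\ge0$, the upper bound in (1) follows.

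Now take $f$ and $g$ to be the norms. The density of $(|Z_i|,|\tilde Z_i|)$ is a product of univariate factors and $\cosh\{\lambda_ixy/(1-\lambda_i^2)\}$. It is totally positive of order two, so this pair is associated [13]. Independent associated families are jointly associated [8], so the collection of all $Z_i^2,\tilde Z_i^2,-Z_i'^2,-\tilde Z_i'^2$ is associated. Given $w$, both $F$ and $G$ are nondecreasing in this collection. Hence $E(FG\mid w)\ge k_pk_q$, and $\tau(|X|,|Y|)\ge\tau_R$.

Finally, let $W=M^j$ with probability $\pi_j$, for finitely many integers $j$, where $1-\sum\pi_j^2=t$. Let $f(x)$ be $\pi^{-1}\arctan x_1$ plus the integer nearest to $\log|x|/\log M$, and define $g$ likewise. As $M\to\infty$, both integers identify $j$ with probability tending to one. Therefore $\tau(f,g)\to t+(1-t)\tau_L$, while $\tau_R\to t$. ∎

### Two lemmas

**Lemma A.1 (Poincaré inequality for the scale).** *In the $t$ model let $\ell=-\log W^2$. Every smooth square-integrable function $h(\ell,\ell')$ satisfies $\operatorname{Var}h\le(2/m)E|\nabla h|^2$.*

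*Proof.* We use the variance bound of [3],

$$\operatorname{Var}k(U)\le\int (dk/du)^2\,E\{(U-EU)1(U>u)\}\,du .$$

For the inverse gamma variable $U=W^2$, the inner expectation is $2u^2/m$ times the density of $U$, as differentiation shows. This proves the inequality for one variable, and it tensorizes to two. ∎

**Lemma A.2 (An inequality form of (2)).** *Suppose the nonnegative numbers $x_0,\dots,x_p$ and $y_0,\dots,y_q$ satisfy $x_0\le m^{-1/2}\sum_{i\ge1}x_i$ and $y_0\le m^{-1/2}\sum_{i\ge1}y_i$. Then*

$$2x_0y_0+2\sum_{i\ge1}\lambda_i^2x_iy_i\le r\Big(\sum_{i\ge0}x_i^2+\sum_{i\ge0}y_i^2\Big).$$

*Proof.* Call the two upper bounds $s$ and $t$, and assume $t\le s$ by symmetry. Let $x,y$ denote the vectors without their zeroth entries. Put

$$N(x,y)=r(|x|^2+|y|^2)-2\sum\lambda_i^2x_iy_i,\qquad \Pi(s,t)=2st-r(s^2+t^2).$$

By (2) and (3), $N(x,y)\ge\max\{0,\Pi(s,t)\}$. We must show that $N(x,y)\ge\Pi(x_0,y_0)$.

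Since $\Pi$ is homogeneous and $r\le1$, its maximum on $[0,s]\times[0,t]$, if positive, is attained at $(\min(s,t/r),t)$. This settles the case $s\le t/r$.

Otherwise, move $x$ along the segment towards the minimizer $(\lambda_i^2y_i/r)_i$ of $N(\cdot,y)$. This does not increase $N$. At the minimizer $s\le t/r$, so $s=t/r$ at some point of the segment. Hence $N(x,y)\ge\Pi(t/r,t)$. ∎

### Proof of Proposition 2.2

Mossel and Neeman [16] proved Borell's inequality by following $B_\rho$ along the Ornstein–Uhlenbeck semigroup. We adapt their method to a diffusion that preserves the $t$ distribution. The resulting drift need not be negative pointwise, and most of the work is to show that its positive part is small on average.

Fix a small $\eta>0$. Constants $C$ depend only on $\eta$. The bound $E(FG)\le B_1(EF,EG)$ always holds. By continuity of $B$ and approximation in $L^1$, we may therefore assume that

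$$\rho:=\max(\lambda_1,r)+\eta\le1-2\eta,$$

and that $F,G$ are smooth, compactly supported and bounded in absolute value by $1-\eta$. It suffices to prove $E(FG)\le J(EF,EG)+o(1)$ uniformly, where $J=B_{\rho+\eta}$. Take $W^{-2}\sim\chi_\nu^2$, so that $EW^2=1/m$.

*Step 1: the diffusion.* Let $V$ be a two-sided Brownian motion with the covariance of $(Z,\tilde Z)$, and let $\beta$ be an independent scalar standard Brownian motion. Define the stationary process

$$\zeta_t=(X_t,Y_t)=\int_{-\infty}^te^{\beta_t-\beta_s-\nu(t-s)/2}\,dV_s .$$

Dufresne's identity [6] states that $\int_0^\infty e^{2\beta_s-\nu s}ds$ is distributed as $1/\chi^2_\nu$. Hence $\zeta_t$ has the law of $(X,Y)$. It solves

$$d\zeta=dV+\zeta\,d\beta-\tfrac12(\nu-1)\zeta\,dt,$$

so each block is Markov in the joint filtration.

Run two independent copies, and let $P_t$ denote the semigroup of two copies of either block. For $t\le T$ consider the martingales

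$$M_t=P_{T-t}F(X_t,X_t'),\qquad N_t=P_{T-t}G(Y_t,Y_t').$$

Direct differentiation gives $J_{11}=-(\rho+\eta)\sigma^2$, $J_{12}=\sigma\tilde\sigma$ and $J_{22}=-(\rho+\eta)\tilde\sigma^2$. At the point $(s,t)$, $\sigma=\phi_{\rho+\eta}(z_s,z_t)^{1/2}/\phi(z_s)$, and $\tilde\sigma$ is defined symmetrically. Both are at most $C$ on the range of $(M,N)$. By Itô's formula,

$$EJ(M_T,N_T)-EJ(M_0,N_0)=\frac12\sum_{\text{copies}}\int_0^TE\,\Psi(\sigma a,\tilde\sigma b)\,dt . \tag{5}$$

For each copy, $(x,y)$ is its current position, $a$ and $b$ are the gradients of $P_{T-t}F$ and $P_{T-t}G$ in that copy, and

$$\Psi(a,b)=2a^\top\Lambda b+2(a^\top x)(b^\top y)-(\rho+\eta)\{|a|^2+|b|^2+(a^\top x)^2+(b^\top y)^2\}.$$

*Step 2: an algebraic bound.* Let $\Lambda^{(k)}$ be the diagonal $p\times q$ matrix with entries $\lambda_i^k$, and set

$$H_k=\begin{pmatrix}\rho I_p&-\Lambda^{(k)}\\-\Lambda^{(k)\top}&\rho I_q\end{pmatrix}\ (k=1,2),\qquad H_0=\begin{pmatrix}\rho&-1\\-1&\rho\end{pmatrix},\qquad U=\begin{pmatrix}\mathbf 1_p&0\\0&\mathbf 1_q\end{pmatrix}.$$

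Then $H_1,H_2\succeq\eta I$, and (2) gives $H_2+UH_0U^\top/m\succeq0$. Put $K=U^\top H_2^{-1}U/m$. Evaluating the last inequality at $H_2^{-1}UK^{-1}s$, for $s\in\mathbb R^2$, shows that $K^{-1}\succeq-H_0$.

Let $L=(K+\eta I/16)^{-1}$. Since $\|H_0\|\le2$,

$$s^\top Ls=\min_z\{(s-z)^\top K^{-1}(s-z)+16|z|^2/\eta\}\ge-s^\top H_0s-\frac\eta2|s|^2 . \tag{6}$$

Let $\Gamma=H_2^{-1}UL$, with rows $\Gamma_i\in\mathbb R^2$. Its entries are bounded by $C$, because $H_2$ is a direct sum of blocks of size at most two. Also $\Gamma^\top H_2\Gamma=mLKL\preceq mL$, so $\sum_i|\Gamma_i|^2\le Cm$.

Put $\Delta=\operatorname{diag}(x,y)$ and $R=\Gamma^\top\Delta H_1\Delta\Gamma$. Under the stationary law $E(\Delta H_1\Delta)=H_2/m$, so $ER=LKL\preceq L$.

For any $v=(a,b)$, let $s=(a^\top x,b^\top y)^\top$. Comparing $H_1\Delta$ with $\Delta H_2$ gives

$$v^\top H_1\Delta\Gamma s=s^\top Ls-\{\xi(a)+\tilde\xi(b)\}^\top s,$$

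where, with sums over $i\le\min(p,q)$,

$$\xi(a)=\sum_i\lambda_ia_i(y_i-\lambda_ix_i)\Gamma_{p+i},\qquad \tilde\xi(b)=\sum_i\lambda_ib_i(x_i-\lambda_iy_i)\Gamma_i .$$

Expanding $(v-\Delta\Gamma s)^\top H_1(v-\Delta\Gamma s)\ge0$, we obtain

$$v^\top H_1v\ge s^\top Ls-2|\xi(a)+\tilde\xi(b)|\,|s|-\|R-ER\|\,|s|^2 .$$

Call $(x,y)$ typical if

$$\|R-ER\|\le\eta/4,\qquad 1+|x|^2\le2(1+p/m),\qquad 1+|y|^2\le2(1+q/m).$$

We have $\Psi(a,b)\le-v^\top H_1v-s^\top H_0s-\eta|s|^2$. At typical points, (6) therefore gives

$$\Psi(a,b)\le-\frac\eta4|s|^2+2|\xi(a)+\tilde\xi(b)|\,|s|\le\frac4\eta|\xi(a)+\tilde\xi(b)|^2 . \tag{7}$$

*Step 3: averaging the drift.* At typical points, (7) bounds the integrand of (5) by $C\{|\xi(a)|^2+|\tilde\xi(b)|^2\}$. The gradient $a$ is a function of $(X_t,X_t')$. Given these variables, the residuals $y_i-\lambda_ix_i$ are centered and uncorrelated. Their variances are at most

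$$E(W^2\mid X=x)=\frac{1+|x|^2}{m+p},$$

which is at most $2/m$ under the second typicality condition. The same argument applies to $b$. Since $E\langle M\rangle_T\le1$ and $E\langle N\rangle_T\le1$, typical points contribute at most $C/\nu$ to (5).

Typicality is decided by the entries of $R$ and by $|x|^2/(1+p/m)$ and $|y|^2/(1+q/m)$. Each of these is a linear combination $Q$ of the $x_i^2$, $x_iy_i$ and $y_i^2$, whose coefficients are bounded by $C$ and have absolute sum at most $Cm$. Conditioning on $W$ gives

$$\operatorname{Var}Q\le Cm\,EW^4+Cm^2\operatorname{Var}(W^2)\le C/\nu$$

for large $\nu$. By Itô's formula, $e^{mt}\{Q(\zeta_t)-EQ\}$ is a martingale. If $T\le T_0/\nu$, Doob's inequality shows that an atypical point is visited by time $T$ with probability at most $Ce^{2T_0}/\nu$.

On any path the integrated drift is at most $C(\langle M\rangle_T+\langle N\rangle_T)$, and the same bound holds over any subset of times. This variable has bounded second moment by the Burkholder–Davis–Gundy inequality. By Cauchy–Schwarz, atypical points contribute at most $Ce^{T_0}\nu^{-1/2}$ to (5).

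*Step 4: the choice of $T$.* Put

$$\mathcal E(h)=\sum_{\text{copies}}E\{|\nabla h|^2+(x^\top\nabla h)^2\}.$$

For every $T$ we have $\int_0^T\mathcal E(P_tF)\,dt=E\langle M\rangle_T\le1$, and likewise for $G$. We can therefore choose $T\le T_0/\nu$ with $\mathcal E(P_TF)+\mathcal E(P_TG)\le2\nu/T_0$.

For $|h|\le1$, apply the Gaussian Poincaré inequality given $w$, and apply Lemma A.1 to $E(h\mid w)$. This gives

$$\operatorname{Var}h\le C\mathcal E(h)/\nu+2\Pr(W^2>2/\nu).$$

Thus $M_0$ and $N_0$ have variances at most $C/T_0+o(1)$. Since $FG\le J(F,G)$ and $J$ is Lipschitz, (5) yields

$$E(FG)\le J(EF,EG)+CT_0^{-1/2}+Ce^{T_0}\nu^{-1/2}+o(1).$$

Let $\nu\to\infty$, then $T_0\to\infty$, and finally $\eta\to0$. ∎

### Proof of Theorem 2.2

Since $EF=EG=0$, Proposition 2.2 gives the upper bound. We always have $\tau^*\ge\tau_L$. For the lower bound it therefore suffices to consider sequences with $\nu\to\infty$, $r\to r_\infty$ and $r\ge\lambda_1+\varepsilon$ for some fixed $\varepsilon>0$.

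Take $W^2\sim\nu/\chi_\nu^2$. Choose maximizers $c,d$ in (2) with both factors of the denominator equal to one. The Lagrange equations give

$$|rc_i-\lambda_i^2d_i|\le2m^{-1/2},\qquad |rd_i-\lambda_i^2c_i|\le2m^{-1/2}.$$

Hence all coefficients are at most $2/(\varepsilon\sqrt m)$ in absolute value.

Let $f=\sum c_iX_i^2$ and $g=\sum d_iY_i^2$. Then

$$\frac{f-Ef}{\sqrt2}=\frac{\mathbf 1^\top c}{\sqrt m}\sqrt{\frac m2}\,(W^2-EW^2)+W^2\sum_ic_iQ_i ,$$

and similarly for $g$. The variable $(m/2)^{1/2}(W^2-EW^2)$ is asymptotically standard normal and independent of $(Z,\tilde Z)$. By Lyapunov's theorem, the centered and scaled scores converge to a standard bivariate normal pair with correlation $r_\infty$. The limit has continuous margins, so $\tau(f,g)\to(2/\pi)\arcsin r_\infty$. ∎

### Proof of Theorem 2.3

We first show that nearly optimal rankings are close to the linear ones, and then expand to second order. Collapsing a perturbation onto the boundary of the optimal set, as in Step 2, is a device used by Christ [4] for the Riesz–Sobolev inequality. Stability estimates for Gaussian vectors appear in [7, 16]. Here we must also control the perturbations that depend on the shared scale, which is done in Steps 3 and 4.

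Suppose the theorem fails. Then there is a sequence of models and scores with $\nu\to\infty$ that violates (4) with constants $c_0\to0$. In particular $E(FG)\ge\tau_L-o(1)$.

Write $\lambda=\lambda_1$ and take $W^2\sim\nu/\chi_\nu^2$. By (3), $\varepsilon\le\lambda\le1-\varepsilon$ and $\min(p,q)\le\nu/\varepsilon$. After exchanging the sets and passing to a subsequence, we may assume that $q/\nu$ is bounded, that $p/\nu$ is bounded or tends to infinity, and that $\lambda\to\lambda_\infty$. Constants $C$ are uniform along this sequence.

*Step 1: localization.* Replacing $(X_1,Y_1,X_1',Y_1')$ by $(Z_1,\tilde Z_1,Z_1',\tilde Z_1')$ changes the joint law of all the observations by $o(1)$ in total variation, because $W\to1$ in probability. After the replacement, these four variables are independent of the other coordinates.

Let $\bar F(z,z')$ and $\bar G(z,z')$ be the averages of $F$ and $G$ over the other coordinates. Deleting coordinates does not increase $r$. Proposition 2.2, applied to the other coordinates, gives

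$$E(FG)\le E\,B_{\lambda-\varepsilon}\{\bar F(Z_1,Z_1'),\bar G(\tilde Z_1,\tilde Z_1')\}+o(1).$$

If $p=1$ or $q=1$, this follows from $B_0\le B_{\lambda-\varepsilon}$ instead.

The expectation on the right equals $E(F^\sharp G^\sharp)$, where

$$F^\sharp(z,z',\xi)=\operatorname{sign}\left[\xi+\Phi^{-1}\{(1+\bar F(z,z'))/2\}\right]$$

and $G^\sharp$ is defined likewise. Their arguments are standard normal vectors with cross-covariance $\operatorname{diag}(\lambda,\lambda,\lambda-\varepsilon)$.

Pass to weak $L^2$ limits of $F^\sharp$ and $G^\sharp$. The joint densities relative to the product measure converge in $L^2$, so $E(F^\sharp G^\sharp)$ converges to the corresponding expectation for the limits. The limits have mean zero and hence attain equality in Proposition 2.1(a). By part (b), both are the sign of the same linear form in $(z,z')$. Since $F^\sharp(z',z,-\xi)=-F^\sharp(z,z',\xi)$, this form is a multiple of $z-z'$. Changing the signs of both scores if necessary, we conclude that

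$$\tau(f,X_1)\to1,\qquad \tau(g,Y_1)\to1. \tag{8}$$

*Step 2: expansion given $w$.* Define

$$D=\frac{WZ_1-W'Z_1'}{(W^2+W'^2)^{1/2}},\qquad S=\frac{W'Z_1+WZ_1'}{(W^2+W'^2)^{1/2}},\qquad \omega=\big(S,(Z_i,Z_i')_{i\ge2}\big).$$

A tilde denotes the corresponding object for $Y$. Given $w$, the pair $(D,\tilde D)$ is standard normal with correlation $\lambda$, and is independent of $(\omega,\tilde\omega)$.

Write $F=\operatorname{sign}D-2\delta$, where $\delta=\alpha\operatorname{sign}D$ and $0\le\alpha\le1$. Both $\alpha$ and $\delta$ are functions of $(X,X')$ alone. Put $\gamma=(1-\lambda^2)^{1/2}/\lambda$ and $\psi(d)=2\Phi(|d|/\gamma)-1$, and define

$$h=E\{\alpha\psi(D)\mid w,\omega\},\qquad e=E(h\mid w),\qquad A=Ee+E\tilde e .$$

Since $E(\operatorname{sign}\tilde D\mid w,\omega,D)=\psi(D)\operatorname{sign}D$, we have

$$\tau(f,g)-\tau_L=-2A+4E(\delta\tilde\delta). \tag{9}$$

By (8), $A\to0$. Also $A>0$, since otherwise (4) would hold.

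For fixed $(w,\omega)$, let $\mu$ be the integral of $\alpha\phi$ over either half-line in $D$. Monotonicity of $\psi$ in $|d|$ gives

$$h\ge\int_0^\mu\psi\{\Phi^{-1}(1/2+t)\}\,dt .$$

The integrand is at least $t/C$ and equals $2t/\gamma+O(t^2)$. With $\delta_0=E(\delta\mid w,\omega)$, it follows that

$$E(\alpha\mid w,\omega)\le C\sqrt h,\qquad |\delta_0|\le\sqrt{\gamma h}+Ch. \tag{10}$$

Let $u$ be $\delta_0/\sqrt\gamma$ truncated to $[-\sqrt h,\sqrt h]$. Then

$$u^2\le h,\qquad |\delta_0-\sqrt\gamma\,u|\le Ch. \tag{11}$$

The kernel $k(d,\tilde d)=\phi_\lambda(d,\tilde d)/\{\phi(d)\phi(\tilde d)\}$ is smooth, equals $1/(\gamma\lambda)$ at the origin, and is bounded when either argument lies in $[-1,1]$. Therefore

$$|k-1/(\gamma\lambda)|\le C\{\psi(d)+\psi(\tilde d)\}+k\,1(|d|>1,|\tilde d|>1).$$

By (10) and (11), the difference $E(\delta\tilde\delta\mid w)-\lambda^{-1}E(u\tilde u\mid w)$ is bounded in absolute value by

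$$C\,E\big\{h\tilde h^{1/2}+h^{1/2}\tilde h+\alpha\psi(D)\,\tilde\alpha\psi(\tilde D)\mid w\big\}.$$

Apply Proposition 2.1(c) to each term. With $\vartheta=\varepsilon/4$ we have $1/(1+\lambda)\ge1/2+\vartheta$, and so

$$|E(\delta\tilde\delta\mid w)-\lambda^{-1}E(u\tilde u\mid w)|\le C(e\tilde e)^{1/2}(e^\vartheta+\tilde e^\vartheta). \tag{12}$$

*Step 3: rare values of the scale.* We claim that

$$E\tilde e^{1+s}=o(A)\quad\text{for every fixed }s>0. \tag{13}$$

The same proof applies to $e$ when $p/\nu$ is bounded. Since $E\tilde e^{1+s}\le b^sA+\Pr(\tilde e>b)$, it suffices to show that $\Pr(\tilde e>b)=o(A)$ for each fixed $b>0$.

Use the coordinates $(\theta,\theta')=(\nu/2)^{1/2}(\ell,\ell')$. Given $W$, the derivative in $\ell$ of the log density of $Y$ is $(q-|\tilde Z|^2)/2$. Hence the partial derivatives of $n=E(\tilde\alpha\mid w)$ in $\theta$ and $\theta'$ are bounded by $(q/\nu)^{1/2}\le C$. By (10), $\tilde e\le n\le C\tilde e^{1/2}$.

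It follows that $\tilde e\ge b^2/C$ on the closed $t$-neighborhood $\mathcal B^t$ of the set $\mathcal B=\{\tilde e>b\}$, for some $t=t(b)>0$. Markov's inequality gives

$$\Pr(\mathcal B^t)\le CA/b^2\to0.$$

The density of $\theta$ converges locally uniformly to $\phi$. For each fixed $R>t$, the set $\mathcal B$ therefore eventually misses $[-R,R]^2$.

The logarithmic derivative of this density is $(\nu/2)^{1/2}[1-\exp\{\theta(2/\nu)^{1/2}\}]$, which is decreasing and converges to $-\theta$. Cover $\mathcal B$ by its four parts on which $\pm\theta>R$ or $\pm\theta'>R$. Translate each part by $t$ towards zero in the relevant coordinate. The image lies in $\mathcal B^t$, and for large $\nu$ the density is multiplied by at least $\exp\{t(R-t)/2\}$. Thus

$$\Pr(\mathcal B)\le4\exp\{-t(R-t)/2\}\,CA/b^2 .$$

Since $R$ is arbitrary, (13) follows.

By Hölder's inequality, the expectation of the right side of (12) is at most

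$$CA^{1/2+\vartheta}\big(E\tilde e^{1/(1-2\vartheta)}\big)^{1/2-\vartheta}+CA^{1/2}\big(E\tilde e^{1+2\vartheta}\big)^{1/2}=o(A).$$

Hence (9) becomes

$$\tau(f,g)-\tau_L=-2A+\frac4\lambda E(u\tilde u)+o(A). \tag{14}$$

*Step 4: a constraint on the Hermite coefficients.* For $j\in\{0,1\}$ and $i\ge2$, put

$$u_{j0}=E(uS^j\mid w),\qquad u_{ji}=\big(E(uS^jQ_i\mid w),\,E(uS^jQ_i'\mid w)\big).$$

Let $x_{j0}$ and $x_{ji}$ be their $L^2$ norms, and set $x_{j1}=0$. Define $y_{ji}$ from $\tilde u$ in the same way. We claim that

$$x_{j0}\le m^{-1/2}\sum_{i\ge1}x_{ji}+o(\sqrt A)\,(1+\sqrt{p/m}), \tag{15}$$

and that the same holds for $y$ with $q$ in place of $p$. If $p/\nu\to\infty$, (15) follows from $x_{j0}\le\sqrt A$. So assume that $p/\nu$ is bounded. The argument below also covers $y$.

Let $\mu_j(w)=E(\delta S^j\mid w)$. Exchanging the two copies preserves $S$ and changes the sign of $\delta$, so $E\mu_j=0$. Because $\delta$ depends only on $(X,X')$, we can differentiate the Gaussian integral with $(X,X')$ held fixed. This gives

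$$\partial_\ell\mu_j=-\frac1{\sqrt2}\sum_{i\ge2}E(\delta S^jQ_i\mid w)+E(\delta P\mid w),\qquad P=\tfrac12S^j(1-Z_1^2)+j\,\partial_\ell S .$$

Here $P$ is a polynomial in $(D,S)$ of degree at most three, with coefficients bounded uniformly in $w$. In particular,

$$|P(D,S)-P(0,S)|\le C\psi(D)(1+|D|+|S|)^3.$$

By (10) and Cauchy–Schwarz, $|E(\delta P\mid w)|\le C\sqrt e$.

For any polynomial $H$ in $\omega$, (11) and Hölder's inequality give

$$|E(\delta H\mid w)-\sqrt\gamma\,E(uH\mid w)|\le Ce^{3/4}\|H\|_4 .$$

Use this with $H=S^j$ and with $H=S^j\sum_{i\ge2}Q_i$, whose $L^4$ norm is at most $C\sqrt p$. Treating $\ell'$ in the same way, we obtain

$$\mu_j=\sqrt\gamma\,u_{j0}+O(e^{3/4}),\qquad \nabla\mu_j=-\sqrt{\gamma/2}\,\sum_{i\ge2}u_{ji}+O(\sqrt p\,e^{3/4}+\sqrt e).$$

Lemma A.1 gives $\|\mu_j\|_2\le(2/m)^{1/2}\|\nabla\mu_j\|_2$, and Step 3 gives $Ee^{3/2}=o(A)$. The triangle inequality now proves (15).

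*Step 5: conclusion.* Let $z=o(\sqrt A)$ be a nonnegative bound for the error factor in (15). Replace $x_{j0}$ by $(x_{j0}-z)_+$, and add $z/\sqrt p$ to each of $x_{j1},\dots,x_{jp}$. This moves the vector by at most $2z$ and makes it satisfy the hypothesis of Lemma A.2. Doing the same for $y$, we get

$$2x_{j0}y_{j0}+2\sum_{i\ge2}\lambda_i^2x_{ji}y_{ji}\le r\Big(\sum_{i\ge0}x_{ji}^2+\sum_{i\ge0}y_{ji}^2\Big)+o(A). \tag{16}$$

Given $w$, expand $u$ and $\tilde u$ in the orthonormal Hermite bases of $\omega$ and $\tilde\omega$. Basis elements with different multi-indices are uncorrelated. Two elements with degree $j$ in $S$ and degrees $n_i,n_i'$ in $Z_i,Z_i'$ have inner product $\lambda^j\prod_{i\ge2}\lambda_i^{n_i+n_i'}$.

For each $j\in\{0,1\}$, the elements used in Step 4 contribute at most the left side of (16) to $2E(u\tilde u)$. For every other element the inner product is at most $\max(\lambda^2,\lambda_2)\le\lambda-\varepsilon$. Since $r\le\lambda-\varepsilon$ and $Eu^2+E\tilde u^2\le A$,

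$$2E(u\tilde u)\le(\lambda-\varepsilon)A+o(A).$$

By (14), $\tau(f,g)\le\tau_L-\varepsilon A$ eventually. On the other hand, (8) and (10) give $1-|\tau(f,X_1)|=2E\alpha\le C\sqrt A$ eventually, and likewise for $g$. Thus (4) holds along the sequence with a fixed positive constant, a contradiction. ∎

### Proof of Corollary 2.3.1

Omitting the first $k$ coordinates from $\mathbf 1^\top c/\sqrt m$ changes it by at most $(k/m)^{1/2}|c|$. Making this omission for both $c$ and $d$ in (2) therefore changes $r$ by $o(1)$.

The modified problem splits into two parts. The first $k$ coordinates have maximum $\lambda_1^2$, and the remaining coordinates have maximum

$$\left\{\frac{(p-k)(q-k)}{(p-k+m)(q-k+m)}\right\}^{1/2}\to\kappa .$$

Hence $r\to\max(\lambda_1^2,\kappa)$. If $\kappa<\lambda_1$, Theorem 2.3 applies for some fixed $\varepsilon>0$.

If $\kappa>\lambda_1$, Theorem 2.2 gives the limit of $\tau^*$. In this case $p,q\to\infty$, so the normalized constant vectors $c,d$ have entries tending to zero, and their ratio in (2) tends to $\kappa$. The central limit argument in the proof of Theorem 2.2 then gives the limit of $\tau(|X|,|Y|)$. ∎
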